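# Provable Collapse of CutMix Training to Patch Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing feature-learning guarantees for CutMix concern networks that add up one score per patch. We determine what CutMix teaches a network that can combine patches freely. Our data model allows any joint distribution of the label and finitely many patch contents. Our network is a trainable patch embedding followed by any sufficiently expressive head. We prove that, at the low-temperature equilibrium of noisy gradient descent, CutMix collapses every such network to the same rule: each patch votes independently, according to what it alone says about the label. This holds under an explicit coverage condition on the masks. Vanilla training of the same network gives a Bayes-optimal ensemble, whereas the CutMix ensemble can be wrong on almost every test point. The cause is an information inequality valid for every learning algorithm. Fitting the CutMix labels of $n$ images requires memorizing $n\sum_p H(y\mid\text{content of patch }p)$ nats of noise, to leading order, and every learner that meets this bound is a patch voter.

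## 1 Introduction

Patch-level augmentation is a standard part of training vision models. Cutout (DeVries and Taylor, 2017) erases part of an image. CutMix (Yun et al., 2019) fills that part from a second image and mixes the two labels in proportion to area.

Oh and Yun (2024) explained why this can help. In their model, Cutout learns rarer features than vanilla training, and CutMix learns all features because it forces every patch to contribute equally. However, their network is a sum of one function per patch, and in their data one patch determines the label. Both the learner and the task are bags of patches from the start. They leave deeper and wider networks open, and such networks can relate patches to one another. *What does CutMix teach a network that has this ability?*

We show that CutMix, once its labels are fitted, removes this ability. If $s_p$ denotes the content of patch $p$, the average prediction of the trained network tends to

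$$
b(s)=\frac1P\sum_{p=1}^P\mathbb E[y\mid s_p], \tag{1}
$$

while that of vanilla training tends to $\mathbb E[y\mid s_1,\dots,s_P]$. Formula (1) contains the known benefit: a feature that determines the label gets weight $1/P$, however rare or redundant it is. It also gives the price: evidence that lies only in a combination of patches is lost.

### 1.1 Our Contributions

- We identify the predictor learned by CutMix at equilibrium, with all layers trained (Theorem 3.4). It does not depend on the architecture of the head or on the noise strengths. We compare it with vanilla training and Cutout (Theorems 3.1 and 3.2).
- We find the exact information cost of fitting CutMix, and show that paying no more than this cost forces patch voting (Theorem 3.5). This theorem assumes nothing about the model or the optimizer.
- We show that the ranking of Oh and Yun (2024) can reverse as far as possible. Vanilla training and Cutout can have error near zero while CutMix has error near one. CutMix can also fall to chance when the minimizer of its population loss classifies perfectly (Corollary 3.6).

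### 1.2 Related Works

**Theoretical Analysis of Data Augmentation.** Shen et al. (2022), Zou et al. (2023), Oh and Yun (2024) and Li et al. (2025) prove feature-learning benefits of augmentation for shallow convolutional networks. Park et al. (2022) interpret mixing as regularization. Chidambaram et al. (2022) and Oh and Yun (2023) show that the minimizer of a mixing objective can be a poor classifier. Our parity example has no such bias, and its failure comes from overfitting. Liu et al. (2023) show that overtraining with Mixup can hurt. Empirically, Toledo and Martínez (2026) find that CutMix makes early attention layers local. Rule (1) resembles the bag-of-features models of Brendel and Bethge (2019), where additivity is imposed by design.

**Information and Memorization.** Our method builds on Manoj and Srebro (2023) and Harel et al. (2024). They match upper and lower bounds on the information in an interpolator to show that it reproduces label noise at test time. Theorem 3.1 is a version of their phenomenon, and Theorem 3.2 uses a standard information bound on generalization (Xu and Raginsky, 2017). Our new results are those for CutMix, where the cost splits over patches and determines the form of the predictor. Brown et al. (2021) show that accuracy can require memorizing irrelevant data. Anagnostidis et al. (2023) study empirically how augmentation interacts with the capacity to memorize.

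## 2 Problem Setting

Logarithms are natural. We write $h$ for binary entropy, $\mathrm{kl}$ for the relative entropy of two Bernoulli laws, and $d_W$ for the 1-Wasserstein distance.

### 2.1 Data Distribution

**Definition 2.1 (Content Noise Patch Data).** Fix a finite dictionary $\mathcal A\subset\mathbb R^k$, noise strengths $\sigma:\mathcal A\to[0,\infty)$, and any distribution $\mu$ on $\mathcal A^P\times\{\pm1\}$. Let $D=d-k$. An example $(X,y)$ is generated as follows.

1. Draw the *content* $s=(s_1,\dots,s_P)$ and the *label* $y$ from $\mu$.
2. Draw independent $\xi^{(p)}\sim N(0,I_D/D)$, and set $x^{(p)}=(s_p,\sigma(s_p)\xi^{(p)})\in\mathbb R^d$ and $X=(x^{(1)},\dots,x^{(P)})$.

We assume $\sigma(a)>0$ whenever $a$ occurs in images of both labels.

**Comparison to Previous Work.** The distribution of Oh and Yun (2024) has this form. Its dictionary consists of the noiseless features, two feature-noise vectors and the zero background. We allow arbitrary dependence among contents, and label noise. On the other hand, we hold $\mu$ and $\sigma$ fixed, whereas they scale these with $d$.

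### 2.2 Neural Network Architecture

**Definition 2.2 (Patch Network).** For $\Theta=(W,\theta)$ with $W\in\mathbb R^{m\times d}$, let

$$
u_\Theta(X)=\tanh\Big(\tfrac12F_\theta\big(Wx^{(1)},\dots,Wx^{(P)}\big)\Big).
$$

The *head* $F_\theta(z)$ is continuous in $(\theta,z)$ and can approximate a finite lookup table, in the following sense. Take at most $(2|\mathcal A|+1)^P$ disjoint compact axis-parallel boxes in $\mathbb R^{mP}$, possibly degenerate, and assign each a value in $[-1,1]$. Then for every $\delta>0$, some $\theta$ makes $\tanh(F_\theta/2)$ uniformly $\delta$-close to these values on the boxes.

Thus $F_\theta$ is the logit, and $(1+u_\Theta)/2$ is the predicted probability of the label $+1$.

Every sufficiently wide ReLU network with at least two hidden layers is a valid head. Indeed, for large $\lambda$, the function

$$
\Big(1-\lambda\sum_j\big[(z_j-b_j)_++(a_j-z_j)_+\big]\Big)_+
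$$

equals one on $\prod_j[a_j,b_j]$ and zero on the other boxes. Softplus networks qualify by rescaling. So does any continuous architecture that contains a valid head as a special case.

### 2.3 Training Methods

Let $\mathcal Z=\{(X_i,y_i)\}_{i\in[n]}$ be independent examples. For a target $t\in[-1,1]$, put

$$
\ell(t,u)=\mathrm{kl}\Big(\tfrac{1+t}2\,\Big\|\,\tfrac{1+u}2\Big)\ \ge\ \tfrac12(t-u)^2 .
$$

This is the logistic loss with a soft label, minus its infimum. The three training losses are as follows.

**Vanilla Training (ERM).** $L(\Theta)=\frac1n\sum_i\ell(y_i,u_\Theta(X_i))$.

**Cutout Training.** $L(\Theta)=\frac1n\sum_i\mathbb E_{S\sim\pi}\,\ell(y_i,u_\Theta(X_{i,S}))$. Here $X_{i,S}$ has the patches in $S$ replaced by $(a_0,0)$, for a fixed $a_0\notin\mathcal A$. Masks have size at most $C<P$, and $\pi(\emptyset)>0$.

**CutMix Training.** Let $X_{i,j,S}$ take the patches in $S$ from $X_i$ and the others from $X_j$. Then

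$$
L(\Theta)=\frac1{n^2}\sum_{i,j}\mathbb E_{S\sim\pi}\,\ell\big(t_{i,j,S},u_\Theta(X_{i,j,S})\big),\qquad t_{i,j,S}=\tfrac{|S|}Py_i+\big(1-\tfrac{|S|}P\big)y_j .
$$

We assume $\pi(\{p\})>0$ for every $p$. The mask distribution of Oh and Yun (2024) has full support.

**Optimization.** Let $\Pi$ be the standard Gaussian law on all parameters. The Gibbs law at inverse temperature $\beta>0$ is

$$
G_{\mathcal Z}(d\Theta)\propto e^{-\beta nL(\Theta)}\,\Pi(d\Theta).
$$

For smooth heads, this is the equilibrium of noisy gradient flow with weight decay,

$$
d\Theta=-\Big(\nabla L+\frac{\Theta}{\beta n}\Big)dt+\sqrt{\frac2{\beta n}}\,dB_t .
$$

We call a network *trained* if its conditional law $Q_{\mathcal Z}$ given $\mathcal Z$ satisfies $\mathbb E\,\mathrm{KL}(Q_{\mathcal Z}\|G_{\mathcal Z})=o(n)$. Exact sampling is not required.

We study both a single network and the ensemble. For fixed $\Theta$, let $\mathrm{Out}_\Theta(s)$ be the law of $u_\Theta(X)$ when $X$ has content $s$ and fresh noise. The *ensemble* is $\bar u(X)=\int u_\Theta(X)\,Q_{\mathcal Z}(d\Theta)$. Their test errors are $\mathbb P(yu_\Theta(X)\le0)$ and $\mathbb P(y\bar u(X)\le0)$, with probability over training and testing.

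### 2.4 Assumptions on the Choice of Problem Parameters

We fix $\mathcal A,\mu,\sigma,\pi,m,\beta$ and the head, and let $n\to\infty$ with $d/n\to\infty$. The notation $o(1)$ refers to this limit. The constant $K$ may change from line to line, and depends only on $\mu$ and $\pi$.

## 3 Main Results

Vanilla training learns the full conditional law of the label.

**Theorem 3.1.** *Let $\Theta$ be trained by ERM, and let the test input $X$ have a fixed content $s$ with $\mu(s)>0$.*

- *(Fits the training set):* $\mathbb EL\le H(y\mid s)/\beta+o(1)$, *where $H(y\mid s)$ is the conditional entropy under $\mu$.*
- *(A single network reproduces the label law):* $\mathbb E\,d_W(\mathrm{Out}_\Theta(s),\mu(\cdot\mid s))\le K\beta^{-1/4}+o(1)$.
- *(The ensemble approaches the Bayes predictor):* $\mathbb E\,|\bar u(X)-\mathbb E[y\mid s]|\le K\beta^{-1/4}+o(1)$.

Cutout learns any rule that survives its erasures, when label noise is small.

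**Theorem 3.2.** *Suppose $y$ is a function $y^*(s)$ flipped independently with probability $\zeta\in[0,\frac12)$. Suppose that any two contents in the support with different $y^*$ differ in more than $C$ positions. Let $\Theta$ be trained by Cutout.*

- *(Single network): The test error is at most* $Ph(\zeta)+K\beta^{-1/2}+o(1)$.
- *(Ensemble): The test error is at most three times this bound.*

To describe CutMix, we need the following notions.

**Definition 3.3 (Patch Voting).** Let $\eta_p(v\mid a)=\mu(y=v\mid s_p=a)$, and let

$$
H_{\rm patch}=\sum_{p=1}^PH(y\mid s_p).
$$

A content $s$ is *admissible* if each $s_p$ occurs at position $p$ under $\mu$. For such $s$, draw independent votes $V_p\sim\eta_p(\cdot\mid s_p)$. Let $\mathrm{Vote}(s)$ be the law of $\frac1P\sum_pV_p$. Its mean is $b(s)$ from (1).

Now mix two independent examples with a mask from $\pi$. Let $M(s,v)$ be the probability that the result has content $s$ and that each patch $p$ comes from an image with label $v_p$. The *uncovered mass* of $s$ is $\tau(s)=\mathbb P(M(s,V)=0)$.

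If $\pi$ has full support and both labels can occur with $s$, then $\tau(s)=0$. To see this, mix a positive and a negative image of content $s$ along $S=\{p:v_p=1\}$. Arbitrarily small label noise therefore ensures coverage.

**Theorem 3.4.** *Let $\Theta$ be trained by CutMix, and let the test input $X$ have a fixed admissible content $s$.*

- *(Fits the augmented data):* $\mathbb EL\le H_{\rm patch}/\beta+o(1)$.
- *(Information cost):* $H_{\rm patch}-K\beta^{-1/2}-o(1)\le I(\Theta;\mathcal Z)/n\le H_{\rm patch}+o(1)$.
- *(A single network is a patch voter):*
$$\mathbb E\big(d_W(\mathrm{Out}_\Theta(s),\mathrm{Vote}(s))-2\tau(s)\big)_+\le K\beta^{-1/4}+o(1).$$
- *(The ensemble is additive):*
$$\mathbb E\big(|\bar u(X)-b(s)|-2\tau(s)\big)_+\le K\beta^{-1/4}+o(1).$$

This follows from a finite-sample theorem about all learners. In it, $u_\Theta$ may be any measurable family of $[-1,1]$-valued functions. The noise need not be Gaussian. We require only that, given $(s,y)$, the patches are independent with laws $N_p(\cdot\mid s_p)$.

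**Theorem 3.5.** *Let $n\ge3$, and let $\Theta$ be the output of any randomized algorithm on $\mathcal Z$. Let $L$ be the CutMix loss, $I=I(\Theta;\mathcal Z)$ and $r=\sqrt{\mathbb EL}+(\log n)/n$.*

- *(Noise must be memorized):*
$$I\ \ge\ I\big(\Theta;X_1,\dots,X_n\mid\text{all contents and labels}\big)\ \ge\ n(H_{\rm patch}-Kr).$$
- *(Minimal memorization forces voting): For every admissible $s$,*
$$\mathbb E\big(d_W(\mathrm{Out}_\Theta(s),\mathrm{Vote}(s))-2\tau(s)\big)_+\le K\sqrt{(I/n-H_{\rm patch})_++r}.$$

For the data of Oh and Yun (2024), $H(y\mid s)=0$ and $H_{\rm patch}=(P-1)\log2$. Every learner that fits CutMix must therefore store one bit per noise patch. Some restriction on $I$ is necessary in the second claim, since a learner that stores the sample can behave arbitrarily on new inputs.

**Corollary 3.6.** *Let the CutMix masks have full support. Take $n\to\infty$ and then $\beta\to\infty$.*

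1. *(Even learning): On the data of Oh and Yun (2024), the CutMix ensemble tends to $y/P$, whatever the frequency of the feature.*
2. *(Redundant features are learned): Let $P\ge5$. Suppose each training image shows two features specific to its class at uniformly random distinct positions, on a common background, with balanced labels. The error of the CutMix ensemble tends to zero even on images showing only one of the features.*
3. *(Relations are lost): Let $P\ge3$ be odd, $s$ uniform on $\{\pm1\}^P$, and $y=\prod_ps_p$. The minimizer of the population CutMix loss has zero error. Yet the error of a single network tends to $0$ under ERM and to $\frac12$ under CutMix. Moreover, every learner with vanishing expected CutMix loss and $I\le\iota n$ has error at least $\frac14e^{-4\iota}-o(1)$.*
4. *(The ranking reverses): For every $C$ and $\varepsilon>0$, there is a distribution on which the limiting ensemble error is at most $\varepsilon$ for ERM and Cutout, and at least $1-\varepsilon$ for CutMix.*

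## 4 Overview of Analysis

### 4.1 Vanilla Training and Cutout Training

The Gibbs law minimizes a weighted sum of the training loss and the relative entropy to $\Pi$. Since $d\gg n$, the embeddings of different noise vectors are almost independent Gaussians under $\Pi$. Placing one of them in a set of Gaussian measure $q$ costs $\log(1/q)$ nats.

ERM can read the whole content of an image and store only the remaining uncertainty in its noise. This costs $H(y\mid s)$ per image, so every feature that lowers this entropy is rewarded. Under the hypothesis of Theorem 3.2, Cutout can read $y^*$ from the visible content, and only needs to store the label flips.

### 4.2 CutMix Training

Paste one patch into a fixed training image, which we call the *anchor*. A network that fits CutMix must reveal the label of the image from which that patch came. Hence it contains a classifier of single patches, whatever its architecture. (Recovering coordinate functions from a reference point is familiar from direct-sum testing; see Dinur and Golubev, 2019.)

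Suppose that on content $a$ with fresh noise, this classifier answers $v$ with probability $q_p(v\mid a)$. Making it correct on all training patches costs

$$
n\sum_p\mathbb E\log\frac1{q_p(y\mid s_p)}=nH_{\rm patch}+n\sum_p\mathbb E\,\mathrm{KL}(\eta_p\|q_p).
$$

Relations among patches do not appear in this expression. Minimal cost forces $q_p\approx\eta_p$.

It remains to show that the *output* on a new image is the average of these votes. At minimal cost, no information is left to distinguish a training patch from a fresh patch with the same content and vote. The network must then treat a test image as it treats a mixed training image with the same contents and votes. On the latter, it outputs the average vote.

**Practical Insights.** Applying CutMix to only a fixed fraction of the images changes $\pi$, but not the limit. Mixing whole blocks of patches does change it. The blocks become the voters, and relations inside each block survive (Appendix C). Finally, the parity example shows that fitting the mixed labels closely can be harmful even when the objective itself is sound.

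## 5 Conclusion

We characterized what expressive networks learn at equilibrium when they fit CutMix. They learn what each patch says about the label, and average it. One information inequality accounts for the even treatment of features, the memorization of noise, and the loss of relations among patches.

**Limitation and Future Work.** We do not bound the time needed to reach equilibrium, and we do not show that noiseless gradient descent has minimal information. Our results therefore complement those of Oh and Yun (2024) and do not imply them. In particular, their small initialization silences fresh noise, whereas here it casts random votes that cancel only in the ensemble. Rectangular masks obey our information bound, but can leave $\tau(s)$ large. More than two classes, and noise shared among patches, also remain open.

## A Proof Preliminaries

We use the chain rule, data processing, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

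### A.1 Exchangeability

Let $s_i=(s_{i,1},\dots,s_{i,P})$ be the content of example $i$. Write $o_i=(s_i,y_i)$ and $Z_i=(o_i,X_i)$. Since the learner sees only $\mathcal Z$, we have $I(\Theta;Z_1,\dots,Z_n)=I(\Theta;\mathcal Z)$.

By *shuffling* we mean relabeling the examples, after training, by an independent uniform permutation. This preserves the loss and the law of $\Theta$, and it cannot increase the information. The shuffled examples are independent and identically distributed, and they are exchangeable given $\Theta$.

**Lemma A.1.** *Let $T_1,\dots,T_N$ be i.i.d., and exchangeable given $A$. Then*

$$I(A;T_1,\dots,T_j)\le\frac jN\,I(A;T_1,\dots,T_N).$$

*If each $T_i$ takes at most $J$ values, then $I(A;T_1,\dots,T_N)\le J\log(N+1)$.*

*Proof.* By independence and exchangeability, the $i$-th term of the chain rule is

$$I(A;T_i\mid T_{<i})=I(A,T_{<i};T_i)=I(A,T_{<i};T_N).$$

This is nondecreasing in $i$, which gives the first claim. Given the counts of the values, their order is uniform and independent of $A$. There are at most $(N+1)^J$ count vectors, which gives the second claim. ∎

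### A.2 The Cost of Storing Labels in Noise

Split $W=(U,W')$ into its first $k$ and last $D$ columns. A patch is embedded as $Us_p+\sigma(s_p)W'\xi^{(p)}$. Put $g_i=(W'\xi_i^{(p)})_p\in\mathbb R^{mP}$, and let $\gamma$ denote standard Gaussian measure in any dimension.

A *plan* for a training method consists of:

- a matrix $U^*$;
- compact boxes $B(s,y)\subset\mathbb R^{mP}$ of positive measure, for $(s,y)\in\operatorname{supp}\mu$;
- at most $(2|\mathcal A|+1)^P$ disjoint compact boxes, called *cells*, with values in $[-1,1]$.

We require the following for every sample. If $U=U^*$ and $g_i\in B(s_i,y_i)$ for all $i$, then each augmented input is embedded in a cell whose value equals its target. The *cost* of the plan is $c=\mathbb E_\mu[-\log\gamma(B(s,y))]$.

**Lemma A.2.** *If there is a plan of cost $c$, then the trained network satisfies*

$$
\beta\,\mathbb EL+\frac1nI(\Theta;\mathcal Z)\ \le\ \beta\,\mathbb EL+\frac1n\mathbb E\,\mathrm{KL}(Q_{\mathcal Z}\|\Pi)\ \le\ c+o(1).
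$$

*Proof.* The first inequality holds because $\mathbb E\,\mathrm{KL}(Q_{\mathcal Z}\|\Pi)=I(\Theta;\mathcal Z)+\mathrm{KL}(\mathrm{Law}(\Theta)\|\Pi)$.

For the second, let $\Phi(Q)=\beta\,\mathbb E_QL+\mathrm{KL}(Q\|\Pi)/n$. The difference $\Phi(Q)-\mathrm{KL}(Q\|G_{\mathcal Z})/n$ does not depend on $Q$. Hence $\mathbb E\Phi(Q_{\mathcal Z})\le\mathbb E\Phi(Q^\circ)+o(1)$ for any data-dependent law $Q^\circ$.

Fix $\varepsilon>0$. Choose $\delta$ so that $\ell(t,u)\le\varepsilon/\beta$ whenever $t$ is a cell value and $|u-t|\le2\delta$. Choose $\theta^*$ that approximates the cell values within $\delta$. By uniform continuity, there is a ball $\mathcal O$ around $(U^*,\theta^*)$, independent of $n$ and $d$, with the following property. If $(U,\theta)\in\mathcal O$ and all $g_i\in B(s_i,y_i)$, then $L\le\varepsilon/\beta$.

Let $N=nP$. Collect the training noises in $\Xi\in\mathbb R^{D\times N}$, and put $\Sigma=\Xi^\top\Xi$. Under $\Pi$, the rows of $g=W'\Xi$ are independent $N(0,\Sigma)$ vectors. Define $Q^\circ$ in three steps:

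1. Draw $(U,\theta)$ from $\Pi$ conditioned on $\mathcal O$.
2. Independently draw each $g_i$ from $\gamma$ conditioned on $B(s_i,y_i)$.
3. Draw $W'$ from $\Pi$ conditioned on $W'\Xi=g$.

Comparing Gaussian densities gives

$$
\mathrm{KL}(Q^\circ\|\Pi)=\log\frac1{\Pi(\mathcal O)}+\sum_i\log\frac1{\gamma(B(s_i,y_i))}+\frac m2\log\det\Sigma+\frac12\mathbb E_{Q^\circ}\operatorname{tr}\big(g(\Sigma^{-1}-I_N)g^\top\big).
$$

Take expectations over the data. The first term is constant and the second equals $nc$. The third is nonpositive, since $\log\det\Sigma\le\operatorname{tr}\Sigma-N$.

For the fourth term, the law of $g$ under $Q^\circ$ depends only on contents and labels, which are independent of $\Xi$. Also $\|g\|_F^2=O(n)$. The inverse Wishart formula gives

$$\mathbb E\Sigma^{-1}-I_N=\frac{N+1}{D-N-1}I_N,$$

so this term is $o(n)$. Thus $\mathbb E\Phi(Q^\circ)\le c+\varepsilon+o(1)$, and $\varepsilon$ was arbitrary. ∎

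### A.3 The Ensemble Averages Out Test Noise

**Lemma A.3.** *Suppose $\mathbb E\,\mathrm{KL}(Q_{\mathcal Z}\|\Pi)=O(n)$. If $X$ has a fixed content $s$ and fresh noise, then $\mathbb E\,\big|\bar u(X)-\mathbb E[\bar u(X)\mid\mathcal Z]\big|\to0$.*

*Proof.* Write the $D\times P$ matrix of test noises in polar form $OT$. Here $O$ is a uniformly random orthonormal frame, and $T\to I_P$ in probability. Extend $O=O_1$ to $J=\lfloor D/P\rfloor$ mutually orthogonal frames $O_j$, each uniformly distributed.

Fix $\mathcal Z$ and the frames. Under $\Pi$, the matrices $W'O_j$ are independent standard Gaussians, independent of $(U,\theta)$. Relative entropy to a product law is at least the sum of the marginal relative entropies. Therefore

$$
\sum_{j=1}^J\mathbb E_{U,\theta}\,\mathrm{KL}\big(\mathrm{Law}_{Q_{\mathcal Z}}(W'O_j\mid U,\theta)\,\|\,\gamma\big)\le\mathrm{KL}(Q_{\mathcal Z}\|\Pi).
$$

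By symmetry, the first summand has expectation $O(n/D)=o(1)$. Moreover, for $g\sim\gamma$, the law of $gT$ tends to $\gamma$ in total variation as $T\to I_P$.

By Pinsker's inequality, given $\mathcal Z$ and the test noise, the law of $(U,\theta,W'OT)$ is within expected total variation $o(1)$ of $\mathrm{Law}(U,\theta\mid\mathcal Z)\otimes\gamma$. The output $u_\Theta(X)$ is a fixed bounded function of this triple. So $\bar u(X)$ is within $o(1)$ in $L^1$ of a function of $\mathcal Z$ alone, which implies the claim. ∎

## B Proof of Theorem 3.5

We may assume $\mathbb EL\le1$, since otherwise both claims hold by enlarging $K$. Shuffle the sample, and let $I'\le I$ be the resulting information. In Steps 1–5 we assume $I'<\infty$, since otherwise their conclusions about $I'$ and $I$ are trivial.

Let $A=(\Theta,Z_n)$ be the network together with the anchor, and let $o=(o_1,o_2)$. Independence of the examples gives $I(A;Z_{<n})=I(\Theta;Z_{<n}\mid Z_n)\le I'$. Applying Lemma A.1 to the first $n-1$ examples, we obtain

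$$
I(A;Z_1,Z_2)\le\frac{2I'}{n-1},\qquad I(A;o)\le\kappa:=\frac{2|\operatorname{supp}\mu|\log n}{n-1}. \tag{2}
$$

Pairs with $i\ne j$ form at least two thirds of all pairs. Hence

$$
\delta^2:=\mathbb E\big(u_\Theta(X_{1,2,S})-t_{1,2,S}\big)^2\le3\,\mathbb EL. \tag{3}
$$

**Step 1: Extracting the votes.** For a patch $x$, let $X_n[p\leftarrow x]$ be the anchor with patch $p$ replaced by $x$. Define

$$
c_p(x)=\operatorname{sign}\Big(u_\Theta(X_n[p\leftarrow x])-\big(1-\tfrac1P\big)y_n\Big),\qquad\operatorname{sign}(0)=1 .
$$

This function is determined by $A$. For $i=1,2$, put $v_{i,p}=c_p(x_i^{(p)})$, and let $\mathbf v$ be the array of these votes.

If $v_{1,p}\ne y_1$, then $|u_\Theta(X_{1,n,\{p\}})-t_{1,n,\{p\}}|\ge1/P$. By (3), exchangeability and Markov's inequality,

$$
e_p:=\mathbb P(v_{1,p}\ne y_1)\le\frac{P^2\delta^2}{\pi(\{p\})}\le K\,\mathbb EL. \tag{4}
$$

Let $q_p(v\mid a)=N_p(\{c_p=v\}\mid a)$. Let $\nu_p(\cdot\mid a,v)$ be $N_p(\cdot\mid a)$ conditioned on $\{c_p=v\}$, or left unconditioned if this event is null. Both $q_p$ and $\nu_p$ are determined by $A$.

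**Step 2: Decomposing the information.** The information $I(A;Z_1,Z_2)$ is the relative entropy of the true law to the law under which $A$ and $(Z_1,Z_2)$ are independent. Under the latter law:

- given $(A,o)$, the votes are independent with laws $q_p(\cdot\mid s_{i,p})$;
- given $(A,o,\mathbf v)$, the patches are independent with laws $\nu_p(\cdot\mid s_{i,p},v_{i,p})$.

The chain rule, together with the symmetry between the two examples, gives

$$
I(A;Z_1,Z_2)=I(A;o)-H(\mathbf v\mid A,o)+2\sum_p\mathbb E\log\frac1{q_p(v_{1,p}\mid s_{1,p})}+R, \tag{5}
$$

where

$$
R=\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(X_1,X_2\mid A,o,\mathbf v)\,\Big\|\,\bigotimes_{i,p}\nu_p(\cdot\mid s_{i,p},v_{i,p})\Big)\ge0 .
$$

Since $o$ contains the labels, $H(\mathbf v\mid A,o)\le2\sum_ph(e_p)$. Define

$$D_p=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(v_{1,p}\mid A,s_{1,p})\,\|\,q_p(\cdot\mid s_{1,p})\big).$$

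Then

$$
\begin{aligned}
\mathbb E\log\frac1{q_p(v_{1,p}\mid s_{1,p})}&=H(v_{1,p}\mid A,s_{1,p})+D_p\\
&\ge H(y_1\mid A,s_{1,p})-h(e_p)+D_p\\
&\ge H(y\mid s_p)-\kappa-h(e_p)+D_p .
\end{aligned}
$$

The second line uses $H(y_1\mid v_{1,p})\le h(e_p)$. The third uses $I(A;y_1\mid s_{1,p})\le I(A;o)\le\kappa$. Substituting into (5) and using (2), we get

$$
0\le\frac R2+\sum_pD_p\le\frac{I'}{n-1}-H_{\rm patch}+P\kappa+2\sum_ph(e_p). \tag{6}
$$

By (4) and $h(x)\le2\sqrt x$, the last two terms total at most $Kr$. Writing $\omega=\sqrt{(I/n-H_{\rm patch})_++r}$, we conclude that

$$
I'\ge n(H_{\rm patch}-Kr),\qquad R+\sum_pD_p\le K\omega^2 . \tag{7}
$$

Note also that $\delta$, $e_p$ and $\sqrt\kappa$ are each at most $K\omega$.

**Step 3: The votes are calibrated.** Put $\Delta_p(a)=|q_p(1\mid a)-\eta_p(1\mid a)|$. Pass from $q_p(1\mid s_{1,p})$ to $\mathbb P(v_{1,p}=1\mid A,s_{1,p})$, then to $\mathbb P(y_1=1\mid A,s_{1,p})$, and then to $\eta_p(1\mid s_{1,p})$. This gives

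$$
\mathbb E\,\Delta_p(s_{1,p})\le\sqrt{D_p/2}+e_p+\sqrt{\kappa/2}.
$$

Making $s_{1,p}$ independent of $A$ changes the left side by at most $\sqrt{\kappa/2}$. Therefore

$$
\mathbb E\,\Delta_p(a)\le K\omega\qquad\text{whenever }\mu(s_p=a)>0. \tag{8}
$$

**Step 4: Replacing training patches by fresh patches.** Define an ideal law for $(A,o,\mathbf v,X_1,X_2)$. Draw $A$ and $o$ independently from their marginals, set $v_{i,p}=y_i$, and draw the patches independently from $\nu_p(\cdot\mid s_{i,p},v_{i,p})$.

The true and ideal laws of $(A,o,\mathbf v)$ differ in total variation by at most $2\sum_pe_p+\sqrt{\kappa/2}$. Their conditional laws of the patches differ by at most $\sqrt{R/2}$, on average under the true law. So the two joint laws differ by at most $K\omega$.

For $v\in\{\pm1\}^P$, define

$$
\psi_A(s,v)=\int\Big|u_\Theta(X)-\frac1P\sum_pv_p\Big|\ \prod_p\nu_p(dx^{(p)}\mid s_p,v_p)\ \in[0,2].
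$$

Under the ideal law, the content and source labels of $X_{1,2,S}$ have law $M$ and are independent of $A$. Given these and $A$, its patches have the product law above. Its target is the average of its source labels. Comparing with (3) yields

$$
\mathbb E\sum_{s,v}M(s,v)\,\psi_A(s,v)\le\delta+K\omega\le K\omega. \tag{9}
$$

**Step 5: Test inputs.** Fix $A$ and an admissible $s$. Let $X$ have content $s$ and fresh noise. Its votes $c_p(x^{(p)})$ are independent with laws $q_p(\cdot\mid s_p)$.

Couple each vote, independently, with some $V_p\sim\eta_p(\cdot\mid s_p)$, so that the two differ with probability $\Delta_p(s_p)$. The coupling looks at $X$ only through its votes. Hence, given the votes and $V$, the patches still have the conditional laws $\nu_p$. Splitting on whether all votes agree with $V$, we find

$$
\begin{aligned}
d_W(\mathrm{Out}_\Theta(s),\mathrm{Vote}(s))&\le\sum_v\mathbb P(V=v)\,\psi_A(s,v)+2\sum_p\Delta_p(s_p)\\
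&\le2\tau(s)+K\sum_vM(s,v)\,\psi_A(s,v)+2\sum_p\Delta_p(s_p).
\end{aligned}
$$

Here $K$ is the reciprocal of the smallest positive value of $M$. Now (8) and (9) prove the second claim.

**Step 6: The information concerns the noise.** By Lemma A.1, the shuffled contents and labels carry at most $|\operatorname{supp}\mu|\log(n+1)$ nats about $\Theta$. By (7) and the chain rule, the shuffled sample therefore satisfies

$$I(\Theta;X_1,\dots,X_n\mid o_1,\dots,o_n)\ge n(H_{\rm patch}-Kr).$$

The shuffling permutation is independent of the shuffled sample. Conditioning on it can thus only increase the left side, and doing so gives the same quantity for the original sample. This quantity is at most $I$ by the chain rule, which proves the first claim. ∎

## C Proof for ERM and CutMix

We prove Theorems 3.1 and 3.4 together. Partition the positions into blocks of equal size, and run CutMix with blocks in the role of patches. Blocks of size one give CutMix. A single block, which the mask always selects, gives ERM. Theorem 3.5 applies to blocks because it allows arbitrary patch laws. Put $H=\sum_EH(y\mid s_E)$, where $E$ ranges over the blocks.

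**Constructing a plan.** Fix $\varepsilon>0$. Take a block $E$, a content $a$ that occurs on it, and a label $v$ with $\mu(y=v\mid s_E=a)>0$. For large enough $\rho$, we can choose a box

$$
B_{E,a,v}=J_{E,a,v}\times[-\rho,\rho]^{m|E|-1}\quad\text{with}\quad\gamma(B_{E,a,v})\ge e^{-\varepsilon}\mu(y=v\mid s_E=a).
$$

Here the $J_{E,a,v}\subset[-\rho,\rho]$ are compact intervals, disjoint for the two labels. To obtain them, cut the real line at the appropriate Gaussian quantile and shrink both parts slightly. Set $B(s,y)=\prod_EB_{E,s_E,y}$. The cost is at most $H+P\varepsilon$.

Choose $U^*$ whose first row takes distinct values on $\mathcal A$. Scale it so that the cubes $U^*a+\sigma(a)[-\rho,\rho]^m$, for $a\in\mathcal A$, are disjoint.

For each block, consider the images of the boxes $B_{E,a,v}$ under $g\mapsto(U^*a_p+\sigma(a_p)g_p)_{p\in E}$. These images are disjoint. Different contents are separated by $U^*$. A content that occurs with both labels has all $\sigma(a_p)>0$, so its two labels are separated by the intervals.

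The cells are the products of these images over the blocks. There are at most $(2|\mathcal A|)^P$ of them. Give each cell the average of its block labels. A mixed input lies in the cell indexed by its contents and source labels, and the value of that cell is its target. This is a plan.

**Conclusion.** Since $\varepsilon$ is arbitrary, Lemma A.2 gives

$$
\mathbb EL\le H/\beta+o(1),\qquad I(\Theta;\mathcal Z)\le\mathbb E\,\mathrm{KL}(Q_{\mathcal Z}\|\Pi)\le nH+o(n).
$$

Thus $r\le K\beta^{-1/2}+o(1)$ in Theorem 3.5. That theorem gives the lower bound on the information and the claim about a single network.

The means of two laws differ by at most their Wasserstein distance, so

$$
\big|\mathbb E[\bar u(X)\mid\mathcal Z]-b(s)\big|\le\mathbb E\big[d_W(\mathrm{Out}_\Theta(s),\mathrm{Vote}(s))\mid\mathcal Z\big].
$$

Jensen's inequality and Lemma A.3 now give the claim about the ensemble.

For a single block, $M=\mu$ and $\mathrm{Vote}(s)=\mu(\cdot\mid s)$. Hence $\tau(s)=0$ whenever $\mu(s)>0$, and we obtain Theorem 3.1. ∎

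## D Proof for Cutout

Fix $\varepsilon>0$. Choose disjoint compact boxes $B_+,B_-\subset[-\rho,\rho]^m$ with Gaussian measures at least $e^{-\varepsilon}(1-\zeta)$ and $e^{-\varepsilon}\zeta$. Omit $B_-$ if $\zeta=0$. If $\zeta>0$, every content that occurs has positive noise strength. Set $B(s,y)=(B_{yy^*(s)})^P$.

Choose $U^*$ as in Appendix C, so that it also separates the point $U^*a_0$ from all the cubes. At each position, the sets $U^*a+\sigma(a)B_\pm$ and this point are then disjoint.

The product of these sets that contains a masked input determines its mask, its visible content and the sign $yy^*(s)$. By hypothesis, the visible content determines $y^*(s)$. The product therefore determines $y$, which we take as its value. This is a plan of cost at most $P(h(\zeta)+\varepsilon)$. Lemma A.2 gives

$$\beta\,\mathbb EL+I(\Theta;\mathcal Z)/n\le Ph(\zeta)+o(1).$$

Let $\alpha$ and $\alpha'$ be the probabilities of $\{yu_\Theta(X)\le\frac12\}$ on a random training example and on a test example. On this event the loss is at least $\log\frac43$. Since $\pi(\emptyset)>0$, we have $\alpha\le K/\beta+o(1)$. Shuffling, Lemma A.1 and data processing give

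$$
(1-\alpha)\alpha'-h(\alpha)\le\mathrm{kl}(\alpha\|\alpha')\le I(\Theta;\mathcal Z)/n .
$$

Hence $\alpha'\le Ph(\zeta)+K\beta^{-1/2}+o(1)$, which bounds the error of a single network.

If $y\bar u(X)\le0$, then $Q_{\mathcal Z}$ gives mass at least $\frac13$ to $\{yu_\Theta(X)\le\frac12\}$. By Markov's inequality, the ensemble error is at most $3\alpha'$. ∎

## E Proof of Corollary 3.6

**Part 1.** The feature patch always votes $y$, and the other patches cast fair votes. So $b(s)=y/P$.

For coverage, take a possible vote vector $v$ and put $S=\{p:v_p=y\}$. This set contains the feature position. Mix an image of content $s$, along $S$, with an image of the same layout whose feature belongs to class $-y$. This shows $M(s,v)>0$, so $\tau(s)=0$.

**Part 2.** Let $s$ show one feature of class $y$, say at position 1. Again $b(s)=y/P$. Put $S=\{p:v_p=y\}$, which contains position 1.

- If $2\le|S|<P$, take a first image of class $y$ with its other feature outside $S$. Take a second image of class $-y$ with both features inside $S$, and mix along $S$.
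- If $S=[P]$, use the same construction with mask $\{1,2\}$ and two images of class $y$.

Only $S=\{1\}$ can be uncovered. Hence $2\tau(s)\le2^{2-P}<1/P$, and Theorem 3.4 gives the correct sign.

**Part 3.** For every mask, the mixed content is uniform. If $S\ne\emptyset,[P]$, both source labels are fair signs independent of that content. The population minimizer is therefore

$$\mathbb E[t\mid X]=\big(\pi(\emptyset)+\pi([P])\big)\prod_ps_p,$$

which has zero error.

The same independence shows that $M$ has full support. Use $S=\{p:v_p=1\}$ when $v$ is not constant, and $S=\{1\}$ when it is. All votes are fair, and their average has absolute value at least $1/P$. Theorem 3.4 gives limiting error $\frac12$ for CutMix, and Theorem 3.1 gives limiting error $0$ for ERM.

For the last claim, shuffle the sample and consider $X_{1,2,\{1\}}$, labeled by its own parity. This pair has the law of a test example. Its CutMix target has sign $y_2$ and magnitude at least $\frac13$, while its parity differs from $y_2$ with probability $\frac12$. A learner with vanishing loss thus misclassifies it with probability $\frac12+o(1)$. If $e$ is the test error, Lemma A.1 and data processing give

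$$\mathrm{kl}\big(\tfrac12+o(1)\,\|\,e\big)\le2\iota .$$

Since $\mathrm{kl}(\alpha\|e)\ge\alpha\log(1/e)-\log2$, we obtain $e\ge\frac14\exp(-4\iota)-o(1)$.

**Part 4.** Choose odd integers $j>C$ and $P>3j$, and let $\mathcal A=\{\pm1\}$. Draw a fair sign $y^*$. With probability $2j/P$, set every $s_p=y^*$. Otherwise, draw $s$ uniformly subject to $\sum_ps_p=-jy^*$. Obtain $y$ by flipping $y^*$ with probability $\zeta\in(0,\frac12)$.

The number of positive entries of $s$ is $P$ or $(P-j)/2$ when $y^*=1$. It is $0$ or $(P+j)/2$ when $y^*=-1$. Contents with different $y^*$ thus differ in more than $C$ positions. By Theorems 3.1 and 3.2, the limiting ensemble error is $\zeta$ for ERM and at most $3Ph(\zeta)$ for Cutout.

Because of the label noise, $\tau=0$ on the support. By symmetry, $\mathbb E[y\mid s_p]=\lambda s_p$, where

$$
\lambda=\mathbb E[ys_p]=\frac{1-2\zeta}P\Big(2j-j\big(1-\tfrac{2j}P\big)\Big)>0 .
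$$

So $b(s)$ has the sign of $\sum_ps_p$. This sign is $-y^*$ with probability $1-2j/P$. By Theorem 3.4, the limiting error of the CutMix ensemble is at least $1-2j/P-\zeta$. Taking $P$ large and then $\zeta$ small completes the proof. ∎
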